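# Exact Initialization Rates of α-Stable Score-Based Generative Models: A Phase Transition at the Matched Tail Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** A score-based sampler starts from a reference law instead of the noised data, and the resulting error decays with the horizon $T$. For $\alpha$-stable dynamics with backward noise level $\eta$ and a target of tail index $\nu$, Hammani and Boyer bound this error in $W_p$ by $Ce^{-(1+\eta)T/\alpha}$. They require $\nu\ge1+\alpha$, which excludes the index-matched case. We determine how far their bound can be improved, in every dimension and for every $\nu>1$. It holds for all $\nu\ge\alpha$, even when the denoiser is not Lipschitz. It is attained by regular targets with nonzero mean, while nondegenerate symmetric targets have the exact exponent $1+\eta$. For $\nu<\alpha$ it fails at large $\eta$, where the exponent saturates at exactly $(\nu-p)/(p(\alpha-\nu))$. Brownian dynamics never exceeds the exponent $(\nu-p)/(2p)$, and we find its exact exponent for the standard reverse SDE. Global Wasserstein rates therefore separate the two models.

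**Keywords.** Score-based generative models · $\alpha$-stable Lévy processes · Initialization error · Lower bounds · Tail-index matching

## 1 INTRODUCTION

Lévy–Itô models (Yoon et al., 2023) replace the Brownian noise of score-based models (Song et al., 2021) by an isotropic $\alpha$-stable process. Popov et al. (2025) gave a family of reverse dynamics for these models, indexed by a noise level $\eta$. Every member reproduces the forward marginals when started from the noised data. In practice it is started from the stationary law, which creates an initialization error.

The closest work is that of Hammani and Boyer (2026), who study targets with a power-law tail of index $\nu$. They bound the stable initialization error in $W_p$ with exponent $(1+\eta)/\alpha$ when $\nu\ge1+\alpha$ (their Corollary 9). They bound the Brownian error with any exponent below $(\nu-p)/(2p\nu)$ when $\nu>2$ (their Theorem 10). Since both errors decay exponentially, they locate the difference between the models in the tails, where the choice $\alpha=\nu$ is singled out. Their global guarantee does not cover this choice. It relies on a Lipschitz denoiser, and they show that this property can fail when $\alpha\le\nu<1+\alpha$.

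Cherkaoui et al. (2026) bound the initialization error of a discrete stable model through the mixing of its forward process. Fassina et al. (2026) point out that a Gaussian initialization can have infinite relative entropy error for heavy-tailed data. For Brownian models, Pierret and Galerne (2025) compute exact errors for Gaussian targets, and Cao et al. (2023) study how backward noise damps errors. None of these works identifies the rate for power-law targets.

**Contributions.** We prove matching upper and lower bounds on the exponent of the initialization error.

- We obtain a global guarantee for every $\nu>1$, including $\nu=\alpha$, with no regularity assumption on the denoiser. It follows from a pointwise bound on the relative error of the generated density.
- We compute the exact exponent for nondegenerate symmetric targets and for regular targets with nonzero mean. Backward noise makes the exponent arbitrarily large if and only if $\nu\ge\alpha$.
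- We show that Brownian dynamics has a finite ceiling on its exponent for every power-law target, whatever its noise level. For the standard reverse SDE we compute the exponent exactly.

Sections 2–4 state and discuss the results. The appendices contain the proofs.

## 2 α-STABLE DYNAMICS

### 2.1 Forward and Backward Dynamics

Fix $\alpha\in(1,2)$ and write $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $L$ be the Lévy process on $\mathbb R^d$ with $\mathbb Ee^{iz\cdot L_t}=e^{-t|z|^\alpha}$. Its generator is $\Delta^{\alpha/2}=-(-\Delta)^{\alpha/2}$ and its Lévy density is $\mathsf n(z)=k_{d,\alpha}|z|^{-d-\alpha}$. The density $\varphi$ of $L_1$ satisfies

$$
\varphi(z)\asymp\langle z\rangle^{-d-\alpha},\qquad \varphi(z)\sim\mathsf n(z)\ \ (|z|\to\infty),\qquad |\nabla^i\varphi(z)|\le C_i\langle z\rangle^{-d-\alpha-i}. \tag{2.1}
$$

The first two facts are classical (Blumenthal and Getoor, 1960). The third follows from the identity $\varphi_d'(r)=-2\pi r\varphi_{d+2}(r)$ between radial profiles in different dimensions.

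We use the unit noise schedule. For a general schedule $\beta$, a time change replaces $T$ and $\varepsilon$ below by $\int_0^T\beta$ and $\int_0^\varepsilon\beta$. Let $X_0\sim\pi_{\rm data}$ and $Z\sim\varphi$ be independent. The forward marginal $\pi_t$ is the density of

$$
X_t=a_tX_0+\gamma_tZ,\qquad a_t=e^{-t/\alpha},\qquad \gamma_t^\alpha=1-a_t^\alpha .
$$

The denoiser is $m_t(x)=\mathbb E[X_0\mid X_t=x]$, and the fractional score is $S_t(x)=(a_tm_t(x)-x)/(\alpha\gamma_t^\alpha)$. For $\eta>0$, the exact-score sampler is

$$
\mathrm dY_\tau=b_{T-\tau}(Y_\tau)\,\mathrm d\tau+\eta^{1/\alpha}\mathrm dL_\tau,\qquad b_t(x)=\frac x\alpha+(1+\eta)S_t(x),\qquad Y_0\sim\varphi. \tag{2.2}
$$

We index its laws by forward time: $\mu_t=\mathrm{Law}(Y_{T-t})$. For a fixed early-stopping time $\varepsilon>0$, the initialization error and its exponent are

$$
\mathcal E_p(T)=W_p(\mu_\varepsilon,\pi_\varepsilon),\qquad \mathsf R_p=\lim_{T\to\infty}-\frac1T\log\mathcal E_p(T),
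$$

the latter when the limit exists.

### 2.2 Standing Assumptions

The first assumption is that of Hammani and Boyer. It is in force throughout.

**Assumption 1 (Power-law target).** The target has a positive continuous density, and $\pi_{\rm data}(x)\sim c_\pi|x|^{-d-\nu}$ as $|x|\to\infty$, with $c_\pi>0$ and $\nu>1$.

The second is needed for one lower bound only.

**Assumption 2 (Lipschitz denoiser).** The quantity $\sup_x\|\nabla m_t(x)\|$ is bounded for $t$ in compact subsets of $(0,\infty)$.

Assumption 2 is automatic when $\nu\ge1+\alpha$ (Hammani and Boyer, Proposition 6). It also holds for every $\nu>1$ if $|\nabla\pi_{\rm data}|\le C\langle x\rangle^{-d-\nu-1}$, as for shifted Student laws; see Appendix C.5.

Set

$$
\bar\nu=\min(\nu,\alpha),\qquad \sigma=(\alpha-\nu)_+,\qquad
\mathfrak c=\begin{cases}c_\pi/k_{d,\alpha},&\nu<\alpha,\\ c_\pi/k_{d,\alpha}-1,&\nu=\alpha,\\ -1,&\nu>\alpha.\end{cases}
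$$

Thus $\mathfrak c=0$ only when the target has both the tail index and the tail constant of the reference law.

## 3 EXACT RATES FOR HEAVY-TAILED TARGETS

### 3.1 The Phase Diagram

Define the bulk rates and the ceiling

$$
\rho_j=\frac{j(1+\eta)}\alpha\quad(j\in\{1,\bar\nu\}),\qquad \bar\rho_p=\frac{\nu-p}{p\,\sigma}.
$$

A fraction with denominator $\sigma=0$ is read as $+\infty$.

**Theorem 1 (Stable initialization error).** *Let $d\ge1$, $\eta>0$ and $1\le p<\bar\nu$.*

*(i) Every target satisfies $\mathcal E_p(T)\le e^{-\min(\rho_1,\bar\rho_p)T+o(T)}$. If $\rho_1<\bar\rho_p$, then $\mathcal E_p(T)\le Ce^{-\rho_1T}$. If $\nu<\alpha$, then $\mathcal E_p(T)\ge e^{-\bar\rho_pT-o(T)}$.*

*(ii) If $\mathbb EX_0\ne0$ and Assumption 2 holds, then*

$$
\mathsf R_p=\min\Big\{\frac{1+\eta}\alpha,\ \frac{\nu-p}{p(\alpha-\nu)_+}\Big\}.
$$

*Moreover, $\mathcal E_p(T)\asymp e^{-\rho_1T}$ as $T\to\infty$ when $\rho_1<\bar\rho_p$.*

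*(iii) If the target is symmetric, meaning that $X_0$ and $-X_0$ have the same law, and $\mathfrak c\neq0$, then*

$$
\mathsf R_p=\min\Big\{\frac{(1+\eta)\min(\nu,\alpha)}\alpha,\ \frac{\nu-p}{p(\alpha-\nu)_+}\Big\}.
$$

*All three statements also hold in total variation, with $\nu/\sigma$ in place of $\bar\rho_p$.*

The bound of Hammani and Boyer therefore holds for all $\eta$ exactly when $\nu\ge\alpha$. This range includes their example with a non-Lipschitz denoiser. Below the threshold, the exponent of every target equals $\bar\rho_p$ once $\eta$ is large enough.

The rates have three different sources:

- The rate $\rho_1$ is the decay of an error in location.
- Symmetry removes that error, leaving an error in tail weight that decays at rate $\rho_{\bar\nu}$.
- When $\nu<\alpha$, the sampler misses most of the target mass beyond radius about $e^{T/(\alpha-\nu)}$, whatever $\eta$ is. This gives the ceiling.

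As a check, take $X_0=z+s^{1/\alpha}Z$, for which $\mathfrak c=s-1$. The drift is affine and the output is stable. Its location is off by order $|z|e^{-(1+\eta)T/\alpha}$ and its scale by order $|s-1|e^{-(1+\eta)T}$. The case $z=0$, $s=1$ shows why (iii) excludes $\mathfrak c=0$.

The threshold has a stationary counterpart. Wang and Wang (2015) show that the stable-like Dirichlet form of the density $c\langle x\rangle^{-d-\nu}$ satisfies a Poincaré inequality exactly when $\nu\ge\alpha$. We do not use that result.

### 3.2 Relative Density Error

The upper bounds come from the following pointwise estimate.

**Theorem 2 (Relative density error).** *Let $j=1$, or let $j=\bar\nu$ if the target is symmetric. Let $0<\rho<\min(\rho_j,\nu/\sigma)$. When $j=1$ and $\rho_1<\nu/\sigma$, the value $\rho=\rho_1$ is also allowed. For every $\lambda>\rho$ there is $C$, independent of $T$ and $x$, such that*

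$$
\Big|\frac{\mu_\varepsilon(x)}{\pi_\varepsilon(x)}-1\Big|\le Ce^{-\rho T}\langle x\rangle^{\sigma\lambda}.
$$

The proof uses no coupling. The ratio $\mu_t/\pi_t$ solves a nonlocal equation that involves the drift but none of its derivatives. We control the ratio by an explicit barrier far from the origin, and by comparison with the stable Ornstein–Uhlenbeck process near the origin. This division is in the spirit of the splitting used for the fractional Fokker–Planck equation by Tristani (2015). Here the barrier must also cross the moving radius at which the target tail overtakes the noise tail.

## 4 COMPARISON WITH BROWNIAN DYNAMICS

Let $\pi_t^{(2)}$ be the density of $e^{-t/2}X_0+(1-e^{-t})^{1/2}G$, with $G$ an independent standard Gaussian vector. The Brownian counterpart of (2.2) is

$$
\mathrm dY_\tau=\Big[\frac{Y_\tau}2+\frac{1+\eta}2\nabla\log\pi^{(2)}_{T-\tau}(Y_\tau)\Big]\mathrm d\tau+\sqrt\eta\,\mathrm dW_\tau,\qquad Y_0\sim\mathcal N(0,I_d).
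$$

The standard reverse SDE has $\eta=1$. Write $\mathcal E_p^{(2)}(T)=W_p(\mathrm{Law}(Y_{T-\varepsilon}),\pi_\varepsilon^{(2)})$, with exponent $\mathsf R_p^{(2)}$. Let $n_\star$ be the least integer $n\in[1,\nu)$ such that some moment of order $n$ of $X_0$ differs from that of $G$. Set $n_\star=\infty$ if there is none.

**Theorem 3 (Brownian initialization error).** *Let $1\le p<\nu$. For every $\eta\ge0$,*

$$
\mathcal E_p^{(2)}(T)\ge \exp\Big(-\frac{\nu-p}{2p}\,T-o(T)\Big).
$$

*For $\eta=1$, the exponent is $\mathsf R_p^{(2)}=\min\{n_\star,(\nu-p)/(2p)\}$.*

This improves the earlier Brownian exponent by a factor of up to $\nu$. Table 1 collects the regimes.

**Table 1.** Exponents under the hypotheses of Theorems 1 and 3.

| Dynamics and target | Exponent | Supremum over $\eta$ |
|---|---|---|
| Stable, $\nu\ge\alpha$, nonzero mean | $(1+\eta)/\alpha$ | $\infty$ |
| Stable, $\nu\ge\alpha$, symmetric | $1+\eta$ | $\infty$ |
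| Stable, $\nu<\alpha$, nonzero mean | $\min\{(1+\eta)/\alpha,\ \bar\rho_p\}$ | $\bar\rho_p$ |
| Stable, $\nu<\alpha$, symmetric | $\min\{(1+\eta)\nu/\alpha,\ \bar\rho_p\}$ | $\bar\rho_p$ |
| Brownian | $\min\{n_\star,\frac{\nu-p}{2p}\}$ at $\eta=1$ | at most $\frac{\nu-p}{2p}$ |

Since $\sigma<1$, the stable ceiling always exceeds the Brownian one. Theorem 1(i) and Theorem 3 therefore give the following.

**Corollary 4 (Global separation).** *Let $1\le p<\bar\nu$, and run the stable sampler with $1+\eta>\alpha(\nu-p)/(2p)$. For every target and every fixed Brownian noise level, $\mathcal E_p(T)/\mathcal E_p^{(2)}(T)$ tends to zero exponentially. If $\nu\le\alpha$, every $\eta>0$ qualifies.*

For $\nu\ge\alpha$, the contrast between unbounded and bounded exponents survives any constant rescaling of either clock.

The initialization experiment of Hammani and Boyer uses a Student-$t_4$ target with $\alpha=1.5$ and $\eta=0.5$. The stable exponent there is $1.5$, against their bound of $1$. At $p=1.4$, the Brownian exponent is $13/14$, against their bound of $13/56$.

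## CONCLUSION

The matched index $\nu=\alpha$ is a threshold for global convergence. At and above it, backward stable noise can make the initialization error decay at any exponential rate. Below it, and for Brownian noise at every $\nu$, missing tail mass imposes a ceiling.

These results concern exact scores in continuous time, with fixed early stopping. They do not account for the discretization cost of a large $\eta$. Below the ceiling, we have not determined the exponent for centered asymmetric targets, for symmetric targets with $\mathfrak c=0$, or for targets with nonzero mean that violate Assumption 2.

# Appendix

**Notation.** Constants $c,C>0$ may depend on the target, on $d,\alpha,\eta,\varepsilon$ and on chosen exponents. They never depend on $T$, $t$ or $x$. Limits as $|x|\to\infty$ are uniform in $t\ge\varepsilon$ and in $T$. The index $j$ is as in Theorem 2. We write

$$
\delta_t=\mu_t-\pi_t,\qquad u_t=\frac{\delta_t}{\pi_t},\qquad r_t(x)=b_t(x)+\frac\eta\alpha x,
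$$

$$
w=a_t^{\bar\nu}\langle x\rangle^\sigma,\qquad \omega=\mathfrak cw,\qquad \xi=1-\frac{(1+\eta)\sigma}\alpha .
$$

Note that $1+\omega\ge\gamma_\varepsilon^\alpha$ and $\xi+\eta=\rho_{\bar\nu}$. The conditions $\xi>0$, $\eta<\nu/\sigma$ and $\rho_{\bar\nu}<\nu/\sigma$ are equivalent.

## A The Equation for the Density Ratio

### A.1 Forward estimates

The next lemma is a version, uniform in time, of the two-centre convolution estimates of Hammani and Boyer.

**Lemma 5.** *The following hold for $t\ge\varepsilon$.*

*(i) $\pi_t\asymp\langle x\rangle^{-d-\alpha}(1+w)$ and $|\nabla\pi_t|\le C\pi_t$.*

*(ii) $|a_tm_t(x)|\le|x|+C$ and $|r_t(x)|\le C\langle x\rangle\min(w,1)^{1/\bar\nu}$.*

*(iii) As $|x|\to\infty$,*

$$
\frac{\mathsf n(x)}{\pi_t(x)}=\frac{1+o(1)}{1+\omega},\qquad b_t(x)=\frac x\alpha\Big(1-\frac{1+\eta}{1+\omega}\Big)+o(|x|).
$$

*(iv) $|\pi_t-\varphi|\le C\langle x\rangle^{-d-\alpha}(a_t^j+w)$. For a symmetric target, $\pi_t-\varphi=(\mathfrak c+o(1))\,w\,\mathsf n(x)$ as $|x|\to\infty$.*

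*Proof.* Drop the subscript on $a_t$ and $\gamma_t$. Let $f$ and $g$ be the densities of $aX_0$ and $\gamma Z$, so that $\pi_t=f*g$. Then $f(y)\asymp a^\nu(a+|y|)^{-d-\nu}$. At infinity, uniformly in $t$, we have $f(y)\sim c_\pi a^\nu|y|^{-d-\nu}$ and $g\sim\gamma^\alpha\mathsf n$.

Let $I=\{y:|y|\le\langle x\rangle/2\}$. For $y\in I$, (2.1) gives $g(x-y)\asymp\langle x\rangle^{-d-\alpha}$ and $|g(x-y)-g(x)|\le C|y|\langle x\rangle^{-d-\alpha-1}$. For $y\notin I$, we have $f(y)\le Ca^\nu\langle x\rangle^{-d-\nu}$. Hence

$$
\int_If(y)g(x-y)\,\mathrm dy\sim g(x),\qquad \int_{I^c}f(y)g(x-y)\,\mathrm dy\sim f(x), \tag{A.1}
$$

the second by dominated convergence in the variable $x-y$. Since $\int_If\ge c$ and $|\nabla g|\le Cg$, part (i) follows.

By (A.1), $\pi_t/\mathsf n\sim1-a^\alpha+(c_\pi/k_{d,\alpha})a^\nu|x|^{\alpha-\nu}$. This is equivalent to $1+\omega$ in each of the three cases defining $\mathfrak c$. The same split gives

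$$
\alpha\gamma^\alpha S_t\pi_t=-\int(x-y)f(y)g(x-y)\,\mathrm dy=-x\,g(x)+o(|x|\pi_t),
$$

which proves (iii).

If $|y|>|x|+1$, then $f(y)\le C\inf_{B(x,1)}f\le C\pi_t(x)$. Thus $|am_t(x)|\le|x|+1+C\int|z|g(z)\,\mathrm dz$. Splitting along $I$ also gives $|am_t|\le C(a+\langle x\rangle\min(w,1))$. Part (ii) follows, because

$$
r_t=\frac{1+\eta}{\alpha\gamma^\alpha}(am_t-a^\alpha x)\qquad\text{and}\qquad a\le\min(w,1)^{1/\bar\nu}.
$$

For (iv), write $\pi_t(x)-g(x)=\int f(y)(g(x-y)-g(x))\,\mathrm dy$. The integral over $I^c$ is $O(a^\nu\langle x\rangle^{-d-\nu})$ and is equivalent to $f(x)$. The integral over $I$ is $O(a\langle x\rangle^{-d-\alpha-1})$. For a symmetric target its linear term vanishes, and its absolute value is at most

$$
C\langle x\rangle^{-d-\alpha-2}\int_I|y|^2f(y)\,\mathrm dy\le Ca^{\bar\nu}\langle x\rangle^{-d-\alpha-\bar\nu}.
$$

Apply the same estimates to the target $\varphi$, whose forward marginals all equal $\varphi$, and subtract. ∎

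### A.2 Matching marginals and Duhamel's formula

The drift is smooth and, by Lemma 5(ii), has linear growth. So (2.2) has a unique non-explosive strong solution from any initial law. The curve $\pi_t$ solves the associated Fokker–Planck equation (Popov et al., 2025):

$$
-\partial_t\pi_t=-\operatorname{div}(b_t\pi_t)+\eta\Delta^{\alpha/2}\pi_t. \tag{A.2}
$$

We use the superposition principle of Röckner et al. (2020). For stable noise and a Borel drift of linear growth, it states that every weakly continuous probability-valued solution of the Fokker–Planck equation is the marginal flow of a weak solution of the SDE. Hence the solution started from $\pi_T$ has marginals $\pi_t$. Since $\varphi\le C\pi_T$, it follows that $\mu_t\le C\pi_t$, so $|u|\le C$.

Let $q_H(y,\cdot)$ be the density of $a_{\eta H}y+\gamma_{\eta H}Z$. This is the transition kernel of (2.2) with $r=0$, and it maps $\pi_T$ to $\pi_{T+\eta H}$. Apply Itô's formula to this semigroup acting on a test function, for each of the initial laws $\varphi$ and $\pi_T$. Subtracting gives

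$$
\delta_t(x)=(\varphi-\pi_{T+\eta(T-t)})(x)+D_t(x),\qquad D_t(x)=\int_t^T\!\!\int\nabla_yq_{s-t}(y,x)\cdot r_s(y)\delta_s(y)\,\mathrm dy\,\mathrm ds. \tag{A.3}
$$

This formula also gives regularity. The field $r_s\delta_s$ is bounded in $L^1\cap L^\infty$, so the part of $D_t$ with $(s,y)$ away from $(t,x)$ is smooth in $x$. The remaining part gains $(\alpha-1)/2$ local Hölder derivatives, since $H^{-(\alpha+1)/(2\alpha)}$ is integrable at zero. By iteration, $\delta$ is smooth in $x$, locally uniformly in $t$. Equation (A.2), which $\delta$ also satisfies, then makes it $C^1$ in $t$.

Dividing by $\pi_t$ yields $\mathcal Au=0$, where

$$
\mathcal Av=\partial_tv-b_t\cdot\nabla v+\eta\,\mathrm{p.v.}\!\int(v(y)-v(x))\frac{\pi_t(y)}{\pi_t(x)}\mathsf n(y-x)\,\mathrm dy .
$$

### A.3 The far field

For $|x|\ge2$, separate the jumps that return toward the origin:

$$
\mathcal Rv(x)=\eta\int_{|y|\le|x|/2}v(y)\frac{\pi_t(y)}{\pi_t(x)}\mathsf n(y-x)\,\mathrm dy,\qquad \mathcal A^\circ=\mathcal A-\mathcal R .
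$$

We have

$$
\big|\mathsf n(y-x)\mathbf 1_{|y|\le|x|/2}-\mathsf n(x)\big|\le C\mathsf n(x)\min(1,|y|/|x|). \tag{A.4}
$$

Since $\int\delta_t=0$ and $\mathsf n(x)\le C\pi_t(x)$, this gives

$$
|\mathcal A^\circ u|=|\mathcal Ru|\le C|x|^{-s}\int|y|^s|\delta_t(y)|\,\mathrm dy,\qquad 0\le s\le1. \tag{A.5}
$$

Call a positive radial function $v(t,x)$ a *weight* if $|\nabla^iv|\le Cv\langle x\rangle^{-i}$ for $i=1,2$, and $v(y)\le Cv(x)(\langle y\rangle/\langle x\rangle)^{\bar\nu}$ for $|y|\ge|x|$.

**Lemma 6.** *For a weight $v$, as $|x|\to\infty$,*

$$
\frac{\mathcal A^\circ v}v=\mathcal D\log v-\frac\eta{1+\omega}+o(1),\qquad \mathcal D=\partial_t+\frac{\eta-\omega}{\alpha(1+\omega)}\,x\cdot\nabla .
$$

*Also, $\mathcal A\langle x\rangle^s\le C\langle x\rangle^s$ on $\mathbb R^d$ for $0\le s<\bar\nu$.*

*Proof.* Lemma 5(iii) handles the drift. Split the jumps into four regions.

- On $|y-x|\le1$, Taylor's formula, the symmetry of $\mathsf n$ and $|\nabla\log\pi_t|\le C$ give $O(v(x)/|x|)$.
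- On $1<|y-x|\le|x|/2$, we have $\pi_t(y)\le C\pi_t(x)$ and $|v(y)-v(x)|\le Cv(x)|y-x|/|x|$. Since $\alpha>1$, the contribution is again $O(v(x)/|x|)$.
- If $|y-x|$ and $|y|$ both exceed $|x|/2$, then $\pi_t(y)(v(y)+v(x))\le C\pi_t(x)v(x)$. The contribution is $O(v(x)|x|^{-\alpha})$.
- By (A.4), the region $|y|\le|x|/2$ contributes $-\eta v(x)(1+O(1/|x|))\,\mathsf n(x)/\pi_t(x)$ to $\mathcal A^\circ v$.

Lemma 5(iii) now gives the first claim. The second follows from the same bounds, from $\mathcal R\langle\cdot\rangle^s\le C\int\langle y\rangle^s\pi_t\le C$, and from the boundedness of $\mathcal A\langle x\rangle^s$ on $|x|\le2$. ∎

Direct differentiation gives

$$
\mathcal D\log w=-\frac{\xi+\omega}{1+\omega}+o(1),\qquad \mathcal D\log\langle x\rangle=\frac{\eta-\omega}{\alpha(1+\omega)}+o(1). \tag{A.6}
$$

**Lemma 7 (Comparison).** *Let $K\ge2$. Let $v\in C^{1,2}([t',t'']\times\mathbb R^d)$ be bounded below, with $v\le C\langle x\rangle^{\bar\nu}$. Suppose that $v\ge0$ at $t=t''$ and on $|x|\le K$, and that $\mathcal A^\circ v\le0$ on $|x|>K$. Then $v\ge0$. The conclusion also holds if $v\ge0$ at $t=t''$ and $\mathcal Av\le0$ everywhere.*

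*Proof.* For large $C$, the function $z=e^{C(t''-t)}\langle x\rangle$ satisfies $\mathcal A^\circ z\le\mathcal Az<0$. Let $\zeta>0$. If $v+\zeta z$ took a negative value, it would attain a negative minimum at a point where the differential inequality applies, with $t<t''$. There the gradient vanishes, while the time derivative and the nonlocal terms are nonnegative. This contradicts the strict inequality. Let $\zeta\downarrow0$. ∎

## B Proof of Theorem 2: Relative Density Error

*Step 1 (the barrier).* Put $\iota=j/\bar\nu\le1$. If $\xi>0$, let $\eta'=\eta$. Otherwise $\eta\ge\nu/\sigma$, and we pick $\eta'\in(\rho,\nu/\sigma)$. In both cases

$$
\xi':=1-(1+\eta')\sigma/\alpha>0\qquad\text{and}\qquad\xi'\iota+\eta'>\rho .
$$

In the first case this uses $\xi\iota+\eta=\rho_j+(1-\iota)\eta$. It suffices to treat $\rho<\lambda<\min(\xi'\iota+\eta',\nu/\sigma)$. Define

$$
\Psi=w^\iota(\xi'+\omega)^{\lambda-\iota}\asymp\min(w,1)^\iota\max(w,1)^\lambda,\qquad V=e^{-\rho(T-t)}\Psi .
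$$

Then $\Psi$ is a weight and $\Psi\ge ca_t^j$. By Lemma 5(i) and (iv), $|u_T|\le CV_T$.

Let $h=(\xi'\iota+\lambda\omega)/(\xi'+\omega)$ be the derivative of $\log\Psi$ with respect to $\log w$. Lemma 6 and (A.6) give

$$
\frac{\mathcal A^\circ\Psi}\Psi=-\frac{\xi'\iota+\eta'+\lambda\omega+(\eta-\eta')(1-h\sigma/\alpha)}{1+\omega}+o(1)\le-\lambda+o(1).
$$

For the inequality, note that when $\eta'\ne\eta$, the number $h$ lies between $\iota$ and $\lambda$, so $h\sigma<\alpha$. Thus, for large $K$,

$$
\mathcal A^\circ V\le-\tfrac12(\lambda-\rho)V\qquad\text{on }|x|>K. \tag{B.1}
$$

*Step 2 (moments of the barrier).* If $j=1$, set $\theta=1$. Otherwise take $\theta\in(1,\bar\nu)$ close to $\bar\nu$. In either case we can ensure

$$
\eta\theta+j\ge\alpha\rho. \tag{B.2}
$$

If $\sigma=0$, set $\theta'=1$; the region $\{w>1\}$ is then empty. If $\sigma>0$, take $\theta'>0$ slightly below $\min(\theta,\nu-\sigma\lambda)$ and put $j'=\nu(\alpha-\theta')/\sigma$. Then $j'>\nu\ge j$, and

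$$
\eta\theta'+j'>\alpha\rho. \tag{B.3}
$$

Indeed, at $\theta'=\theta$ the left side exceeds $\eta\theta+j$. At $\theta'=\nu-\sigma\lambda$ it equals $(1+\eta)\theta'+\alpha\lambda$.

Choose $\kappa\in(0,1/\bar\nu)$ with $\theta+\sigma(\iota+\kappa)<\alpha$, and with $j+\kappa\le j'$ if $\sigma>0$. By Lemma 5,

$$
|r_t|\pi_t\Psi_t\le C\langle y\rangle^{1-d-\alpha}\big(w^{\iota+\kappa}\mathbf 1_{w\le1}+w^{1+\lambda}\mathbf 1_{w>1}\big).
$$

The right side is radially nonincreasing. When $\sigma>0$, the boundary $w=1$ lies at $\langle y\rangle=a_t^{-\nu/\sigma}$. Therefore

$$
\|r_t\pi_t\Psi_t\|_\infty+\int_{w\le1}|y|^{\theta-1}|r_t|\pi_t\Psi_t\le Ca_t^{j+\kappa},\qquad \int_{w>1}|y|^{\theta'-1}|r_t|\pi_t\Psi_t\le Ca_t^{j'}. \tag{B.4}
$$

Integrating over the same two regions also gives

$$
\int\langle y\rangle^{\theta'}\pi_t\Psi_t\le Ca_t^j. \tag{B.5}
$$

*Step 3 (the interior).* We claim that if $|u_s|\le NV_s$ for all $s\in[t,T]$, then

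$$
\sup_{|x|\le K}|D_t(x)|\le C_KN\,a_t^{j+\kappa}e^{-\rho(T-t)}. \tag{B.6}
$$

Write $H=s-t$. For $H\le1$, use $\int|\nabla_yq_H|\,\mathrm dy\le CH^{-1/\alpha}$ and the supremum bound in (B.4).

For $H>1$, put $\ell=e^{-\eta H/\alpha}$. Then $\nabla_yq_H(y,x)=\ell F(\ell y)$, where $|F(z)|\le C_K\langle z\rangle^{-1}$ and $|\nabla F|\le C$. For a symmetric target, $r_s\delta_s$ is odd. We may then replace $F$ by its odd part, which is also $O(|z|)$. Hence

$$
|\ell F(\ell y)|\le C_K\ell^{\theta''}|y|^{\theta''-1}
$$

for all $\theta''\in[0,1]$, and for all $\theta''\in[0,2]$ in the symmetric case. Use $\theta''=\theta$ on $\{w\le1\}$ and $\theta''=\theta'$ on $\{w>1\}$. By (B.4), the contribution of $H>1$ is at most

$$
C_KNe^{-\rho(T-t)}\int_1^\infty e^{\rho H}\Big(a_t^{j+\kappa}e^{-(\eta\theta+j+\kappa)H/\alpha}+a_t^{j'}e^{-(\eta\theta'+j')H/\alpha}\Big)\mathrm dH ,
$$

where the second term is absent if $\sigma=0$. The integral converges by (B.2) and (B.3). This proves (B.6).

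*Step 4 (closing the estimate).* Let $N$ be the supremum of $|u|/V$ over $[t_1,T]\times\mathbb R^d$, with $t_1$ chosen below. It is finite because $u$ is bounded. By (A.5) and (B.5), we can fix $K$, independently of $t_1$ and $T$, so that (B.1) holds and

$$
|\mathcal A^\circ u|\le\tfrac14(\lambda-\rho)NV\qquad\text{on }|x|>K .
$$

By Lemma 5(iv), the first term in (A.3) is at most $Ca_t^je^{-\rho_j(T-t)}$ in absolute value. Together with (B.6), this gives $|u|\le C_K(1+a_{t_1}^\kappa N)V$ on $|x|\le K$. After enlarging $C_K$, the same bound holds at $t=T$.

Fix $t_1$ with $C_Ka_{t_1}^\kappa\le1/2$. We may assume $T>t_1$, since $u$ is bounded. Lemma 7, applied to $(C_K+N/2)V\pm u$, gives $N\le C_K+N/2$. Hence $N\le2C_K$.

On $[\varepsilon,t_1]$ we have $\Psi\asymp\langle x\rangle^{\sigma\lambda}$. Apply the second form of Lemma 7 to $Ce^{-\rho T}e^{C(t_1-t)}\langle x\rangle^{\sigma\lambda}\pm u$. Altogether,

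$$
|u_t|\le Ce^{-\rho(T-t)}\Psi_t\qquad(\varepsilon\le t\le T). \tag{B.7}
$$

Taking $t=\varepsilon$ proves the theorem. ∎

## C Proof of Theorem 1: The Phase Diagram

### C.1 Upper bounds

The next lemma uses the interpolation argument of Peyre (2018) and Ledoux (2017).

**Lemma 8.** *Let $\pi\asymp\langle x\rangle^{-d-n}$ and $\mu$ be probability densities with $|\mu/\pi-1|\le\zeta\langle x\rangle^s$, where $s\ge0$. If $p(1+s)<n$, then $W_p(\mu,\pi)\le C\zeta$.*

*Proof.* Increasing $p$ slightly, assume $p>1$. Put $\delta=\mu-\pi$. For $|z|\le1$, $R>0$ and a unit vector $\mathbf e$, define

$$
J_z(z+R\mathbf e)=\mathbf e\,R^{1-d}\int_R^\infty\delta(z+R'\mathbf e)\,R'^{\,d-1}\,\mathrm dR' .
$$

For a test function $f$, polar coordinates give $\int\nabla f\cdot J_z=\int(f-f(z))\delta=\int f\delta$. Also $|J_z(x)|\le C\zeta|x-z|^{1-d}\langle x\rangle^{s-n}$. The average $J$ of $J_z$ over the unit ball therefore satisfies $-\operatorname{div}J=\delta$ and $|J|\le C\zeta\langle x\rangle^{1+s}\pi$.

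The curve $\pi+\ell\delta$, $0\le\ell\le1$, solves the continuity equation with flux $J$ and is bounded below by $(1-\ell)\pi$. The $W_p$-length of such a curve is at most the time integral of the $L^p$ norm of its velocity (Ambrosio et al., 2008, Theorem 8.3.1). Thus

$$
W_p(\mu,\pi)\le\int_0^1(1-\ell)^{1/p-1}\,\mathrm d\ell\ \|J/\pi\|_{L^p(\pi)}\le C\zeta. \qquad∎
$$

If $\rho<\bar\rho_p$ in Theorem 2, choose $\lambda$ with $p(1+\sigma\lambda)<\bar\nu$. Lemma 8 gives $\mathcal E_p\le Ce^{-\rho T}$. For total variation, integrate the bound of Theorem 2 with $\sigma\lambda<\bar\nu$. This proves all the upper bounds.

### C.2 The ceiling

Let $\nu<\theta<\alpha$. Lemma 5(ii) gives $x\cdot b_t(x)\le|x|^2/\alpha+C|x|$, and $\Delta^{\alpha/2}\langle x\rangle^\theta$ is bounded. So $M(\tau)=\mathbb E\langle Y_\tau\rangle^\theta$ satisfies

$$
M'\le\frac\theta\alpha M+CM^{1-1/\theta}.
$$

Hence $M^{1/\theta}\le Ce^{\tau/\alpha}$. For $R\ge1$ we obtain

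$$
\mu_\varepsilon(|x|>R)\le Ce^{\theta T/\alpha}R^{-\theta},\qquad \pi_\varepsilon(|x|>2R)\ge cR^{-\nu}.
$$

Take $R=C'\exp\big(\frac{\theta T}{\alpha(\theta-\nu)}\big)$ with $C'$ large. The first probability is then at most half the second. Every coupling must move mass $cR^{-\nu}$ over a distance at least $R$, so

$$
\mathcal E_p\ge cR^{1-\nu/p},\qquad \|\delta_\varepsilon\|_1\ge cR^{-\nu}. \tag{C.1}
$$

Letting $\theta\uparrow\alpha$ completes part (i). It remains to prove the lower bounds at the bulk rate $\rho_j$ when $\rho_j<\nu/\sigma$.

### C.3 Symmetric targets

Write $\rho_*=\rho_{\bar\nu}=\xi+\eta$, and assume $\xi>0$ and $\mathfrak c\ne0$. Define

$$
\Psi_*=w(\xi+\omega)^{\rho_*-1},\qquad \Upsilon=w(\xi+\omega)^{\xi-1},\qquad \Xi=\langle x\rangle^{-1}(\xi+\omega)^{(1+\eta)/\alpha}.
$$

By (A.6), up to terms $o(1)$,

$$
\mathcal D\log\Psi_*-\frac\eta{1+\omega}=-\rho_*,\qquad \mathcal D\log\Upsilon=-\xi,\qquad \mathcal D\log\Xi=-\frac\eta\alpha .
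$$

Fix $0<\kappa_0<\min(1,\bar\nu-\sigma\rho_*)$. For small $\zeta>0$, set

$$
V_1=e^{-(\rho_*+\zeta)(T-t)}\,\Psi_*\,\big(1+e^{-\xi(T-t)}\Upsilon\big)^{-\rho_*/\xi},\qquad V_2=e^{-(\rho_*-\zeta)(T-t)}\,\Psi_*\,\Xi^{\kappa_0}.
$$

Both are weights, uniformly in $T$, and $V_1$ is bounded. Lemma 6 gives $\mathcal A^\circ V_1/V_1=\zeta+o(1)$ and $\mathcal A^\circ V_2/V_2=-\zeta-\eta\kappa_0/\alpha+o(1)$. So, for large $K$,

$$
\mathcal A^\circ V_1\ge0,\qquad \mathcal A^\circ V_2\le-\zeta V_2\qquad\text{on }|x|>K .
$$

Estimate (B.7) with $\rho=\rho_*-\zeta$ gives $|u|\le Ce^{-(\rho_*-\zeta)(T-t)}\Psi_*$. In particular, $|u|+V_1\le C_KV_2$ on $|x|\le K$.

As in (B.5), the choice of $\kappa_0$ ensures $\int\langle y\rangle^{\kappa_0}\pi_t\Psi_*\le Ca_t^{\bar\nu}$. Since $\Psi_*\ge ca_t^{\bar\nu}$ and $\Xi\ge c/\langle x\rangle$, (A.5) gives $|\mathcal A^\circ u|\le CV_2$ on $|x|>K$.

Finally, let $\varsigma=-\operatorname{sign}\mathfrak c$. For large $K$, Lemma 5(iv) gives $\varsigma u_T\ge c\min(w,1)\ge c_1V_1(T,\cdot)$ on $|x|>K$. Lemma 7 now applies to $\varsigma u-c_1V_1+C_1V_2$ for large $C_1$, and yields

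$$
\varsigma u\ge c_1V_1-C_1V_2 .
$$

Evaluate this at $t=\varepsilon$ on the shell $R\le|x|\le2R$, with $R=e^{\sqrt\zeta\,T}$. There $e^{-\xi T}\Upsilon\le C$ and $\Xi\asymp R^{-\xi}$. So $V_2/V_1\le Ce^{2\zeta T}R^{-\xi\kappa_0}$, which tends to zero if $\zeta$ is small. For large $T$ it follows that $\varsigma u_\varepsilon\ge ce^{-(\rho_*+\zeta)T}$ throughout the shell.

Test $\delta_\varepsilon$ against the distance to the complement of the shell, truncated at $1$. This gives

$$
\min(\mathcal E_1,\|\delta_\varepsilon\|_1)\ge ce^{-(\rho_*+\zeta)T}R^{-\bar\nu}.
$$

Since $\mathcal E_p\ge\mathcal E_1$, letting $\zeta\downarrow0$ proves part (iii).

### C.4 Targets with nonzero mean

Assume $\rho_1<\nu/\sigma$.

*Step 1 (the error at a large fixed time).* Taylor's formula gives $\varphi-\pi_s=a_s\,\mathbb EX_0\cdot\nabla\varphi+o(a_s)$ uniformly as $s\to\infty$. Use (A.3), (B.6) and (B.7) with $j=1$ and $\rho=\rho_1$. On the unit ball, as $T\to\infty$,

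$$
\delta_t=a_te^{-\rho_1(T-t)}\big(\mathbb EX_0\cdot\nabla\varphi+O(a_t^\kappa)+o(1)\big).
$$

Fix $t_2\ge\varepsilon$ large. For all large $T$, this expansion and (B.7) give

$$
\|\delta_{t_2}\|_2\ge ce^{-\rho_1T},\qquad \|\delta_{t_2+1}\|_2\le Ce^{-\rho_1T}. \tag{C.2}
$$

*Step 2 (the error survives until time $\varepsilon$).* We use the Dirichlet quotient method of Agmon and Nirenberg (1967) and Bardos and Tartar (1973). Put $A=-\eta\Delta^{\alpha/2}$, and let $(\cdot,\cdot)$ be the $L^2$ inner product. Let $\psi$ solve

$$
\partial_\tau\psi=-A\psi-\operatorname{div}(b\psi)
$$

on a fixed time interval. Assume for now that $b$ is smooth and compactly supported, and that the initial datum lies in every Sobolev space $H^m$. The constants below depend on $b$ only through its Lipschitz norm.

We have $(A\psi,\psi)=\frac\eta2\iint(\psi(x)-\psi(y))^2\mathsf n(x-y)\,\mathrm dx\,\mathrm dy$. Composing $\psi$ with the time-$s$ flow of the frozen field $b$ changes this integral by a factor between $e^{-C|s|}$ and $e^{C|s|}$. Differentiating at $s=0$ gives $|(A\psi,b\cdot\nabla\psi)|\le C(A\psi,\psi)$.

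Let $\Lambda=(A\psi,\psi)/\|\psi\|_2^2$. Then $(\log\|\psi\|_2^2)'=-2\Lambda+O(1)$, and

$$
\Lambda'\le\frac{-2\|(A-\Lambda)\psi\|_2^2-2\big((A-\Lambda)\psi,\ \psi\operatorname{div}b\big)}{\|\psi\|_2^2}+C\Lambda\le C(1+\Lambda).
$$

Suppose $\|\psi(1)\|_2\ge c\|\psi(0)\|_2>0$. The first relation bounds $\Lambda$ at some time in $[0,1]$. The second bounds it at all later times. The first then gives $\|\psi(\tau)\|_2\ge c\|\psi(1)\|_2$ for $\tau\ge1$.

Apply this from forward time $t_2+1$, with mollifications of $\delta_{t_2+1}$ as data and smooth cutoffs of $b_t$ at radius $n$ as drifts. By Assumption 2 and linear growth, their Lipschitz norms are bounded uniformly in $n$. The solutions are bounded in $L^\infty$, because the divergences are bounded. They converge to $\delta_t$ in $L^1$, because the SDEs agree until they leave the ball of radius $n$. Hence they converge in $L^2$. By (C.2) and lower semicontinuity,

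$$
\|\delta_\varepsilon\|_2\ge ce^{-\rho_1T},\qquad (A\delta_\varepsilon,\delta_\varepsilon)\le C\|\delta_\varepsilon\|_2^2 .
$$

*Step 3 (from $L^2$ to transport).* For a small fixed $s>0$, the last inequality gives $(\delta_\varepsilon,e^{-sA}\delta_\varepsilon)\ge\frac12\|\delta_\varepsilon\|_2^2$. The function $e^{-sA}\delta_\varepsilon$ and its gradient are bounded by $C\|\delta_\varepsilon\|_2$. Using it as a test function yields

$$
\min(\mathcal E_1,\|\delta_\varepsilon\|_1)\ge c\|\delta_\varepsilon\|_2\ge ce^{-\rho_1T}.
$$

This proves part (ii) and completes the proof of Theorem 1. ∎

### C.5 Verification of Assumption 2

Suppose $|\nabla\pi_{\rm data}|\le C\langle x\rangle^{-d-\nu-1}$, and keep $f,g$ from Lemma 5. For fixed $x$, take a cutoff $\chi$ equal to $1$ on $|y|\le\langle x\rangle/4$, supported in $|y|\le\langle x\rangle/2$, with $|\nabla\chi|\le C/\langle x\rangle$. For $F=f$ and $F=yf$, write

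$$
\nabla(F*g)=(\chi F)*\nabla g+\nabla((1-\chi)F)*g .
$$

At $x$, the first term is $O(\langle x\rangle^{-d-\alpha-1})$. The second is $O(\langle x\rangle^{-d-\nu-1})$ for $F=f$ and $O(\langle x\rangle^{-d-\nu})$ for $F=yf$. On compact time intervals this gives $|\nabla\pi_t|\le C\pi_t/\langle x\rangle$ and $|\nabla(m_t\pi_t)|\le C\pi_t$. Since $|m_t|\le C\langle x\rangle$ there, $\nabla m_t$ is bounded.

## D Proof of Theorem 3: Brownian Initialization Error

Here $\pi_t$, $\mu_t$ and $u_t$ refer to the Brownian model. We write $a=e^{-T/2}$ and let $\phi$ be the standard Gaussian density. Note that $\pi_\varepsilon\asymp\langle x\rangle^{-d-\nu}$.

*Step 1 (the ceiling).* The proof of the first bound in Lemma 5(ii) applies to Gaussian noise. The drift therefore has linear growth and satisfies $x\cdot b_t\le|x|^2/2+C|x|$. The argument of Appendix C.2 now works with $\alpha$ replaced by $2$ and with every $\theta>\nu$. Letting $\theta\to\infty$ in (C.1) gives the first claim.

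*Step 2 (Mehler representation).* Let $\eta=1$. The drift is $-x/2+\nabla\log(\pi_t/\phi)$, so the sampler is a Doob transform of the Ornstein–Uhlenbeck process. By reversibility,

$$
u_\varepsilon(x)=\int\mathsf M_\ell(x,y)\,u_T(y)\,\phi(y)\,\mathrm dy,\qquad \ell=ae^{\varepsilon/2}. \tag{D.1}
$$

Here $\mathsf M_\ell(x,\cdot)=\sum_{\mathbf n}\ell^{|\mathbf n|}\mathsf H_{\mathbf n}(x)\mathsf H_{\mathbf n}$ is the density of $\mathcal N(\ell x,(1-\ell^2)I_d)$ with respect to $\phi$, and the $\mathsf H_{\mathbf n}$ are the orthonormal Hermite polynomials.

For each $q<\infty$ and small $\ell$, this density is a smooth $L^q(\phi)$-valued function of $(\ell x,\ell)$. When $\ell\langle x\rangle\le C$, Taylor's formula gives

$$
\Big\|\mathsf M_\ell(x,\cdot)-\sum_{|\mathbf n|<n}\ell^{|\mathbf n|}\mathsf H_{\mathbf n}(x)\mathsf H_{\mathbf n}\Big\|_{L^q(\phi)}\le C_{n,q}(\ell\langle x\rangle)^n. \tag{D.2}
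$$

We also have $\phi\le C\pi_T$, so $u$ is bounded. For $|y|\le1/a$, this follows by restricting the convolution to $|X_0|\le1$. For $|y|>1/a$, it follows from $\pi_T(y)\ge ca^\nu|y|^{-d-\nu}\ge c|y|^{-d-2\nu}$.

*Step 3 (the initial ratio).* Let $m=\min(n_\star,\nu/2)$ and $n=\lceil m\rceil$. Decompose

$$
\pi_T=\phi(1+F)+Q,\qquad 1+F=\mathbb E\big[\mathsf M_a(X_0,\cdot)\mathbf 1_{a|X_0|\le1}\big].
$$

Then $Q\ge0$ and $\int Q\le Ca^\nu$. The moments of $X_0$ of order below $n$ are Gaussian, so the Hermite coefficients of $F$ of those orders are $O(a^\nu)$. By (D.2) and $\mathbb E\langle X_0\rangle^m<\infty$, we get $\|F\|_{L^2(\phi)}\le Ca^m$.

Write $u_T=-F+U$. Then $\phi U=(\phi-\pi_T)^2/\pi_T-Q$, so $\phi|U|\le C\phi F^2+3Q$. Hence $\|U\|_{L^1(\phi)}\le Ca^{2m}$. Also $\|U\|_{L^2(\phi)}\le C$. By interpolation, for every $\zeta>0$ there is $q'>1$ with $\|U\|_{L^{q'}(\phi)}\le Ca^{2m-\zeta}$.

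*Step 4 (upper bound).* For $a\langle x\rangle\le1$, equations (D.1) and (D.2) give

$$
|u_\varepsilon(x)|\le C\big(a^\nu+(a\langle x\rangle)^na^m+a^{2m-\zeta}\big).
$$

Since $u$ is bounded, $|u_\varepsilon(x)|\le C(a\langle x\rangle)^{2\rho}$ on all of $\mathbb R^d$ for every $0<\rho<m$. Lemma 8 gives $\mathcal E_p^{(2)}\le Ce^{-\rho T}$ whenever, in addition, $p(1+2\rho)<\nu$. This covers every $\rho<\min\{n_\star,(\nu-p)/(2p)\}$.

*Step 5 (lower bound).* By Step 1, only the case $n_\star<\nu/2$ remains. Then $m=n=n_\star$. Apply (D.2) to order $n+1$ against $F$, and to order $1$ against $U$ with $\zeta<1$. Locally uniformly in $x$,

$$
u_\varepsilon(x)=\int U\phi-(a\ell)^nP(x)+o(a^{2n}),\qquad P=\sum_{|\mathbf n|=n}\mathbb E[\mathsf H_{\mathbf n}(X_0)]\,\mathsf H_{\mathbf n}.
$$

The polynomial $P$ is not constant, by the definition of $n_\star$. Choose $f\in C_c^\infty$ with $\int f\pi_\varepsilon=0$ and $\int fP\pi_\varepsilon\ne0$. Testing against $f$ gives $\mathcal E_p^{(2)}\ge\mathcal E_1^{(2)}\ge ca^{2n}=ce^{-n_\star T}$ for large $T$. ∎
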